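# Exponential lower bounds for min-max optimization with a Polyak–Łojasiewicz duality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In smooth minimization, the Polyak–Łojasiewicz (PL) inequality gives linear convergence at a dimension-free rate. We show that its direct min-max analogue, which bounds the duality gap by the squared gradient norm, does not. For every large $d$ we construct unconstrained games on $\mathbb R^d\times\mathbb R^d$ that satisfy this inequality with condition number at most a large absolute constant. Each game has one critical point, which is a global min-max. Each is bilinear after a well-conditioned change of coordinates that mixes the players. Yet every randomized algorithm needs $2^{\Omega(d)}$ queries to reach a fixed constant accuracy. The bound holds for algorithms that see derivatives of all orders and can also request exact global best responses to finitely supported mixed strategies, at one query per support point.

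## 1 Introduction

This paper is about the cost of solving a smooth unconstrained zero-sum game
$$\min_{x_1\in\mathbb R^d}\ \max_{x_2\in\mathbb R^d}\ g(x_1,x_2).$$
A point $x=(x_1,x_2)$ is a *min-max* if neither player gains by deviating, that is, if the *duality gap*
$$\operatorname{Gap}(x)=\sup_{x_2'}g(x_1,x_2')-\inf_{x_1'}g(x_1',x_2)$$
vanishes. Every min-max is a zero of the *Hamiltonian* $\mathcal H=\frac12\|\nabla g\|^2$.

In minimization, the standard substitute for convexity is the absence of spurious critical points. Its quantitative form is the PL inequality $f-\min f\le\|\nabla f\|^2/2\mu$, under which gradient descent on a smooth $f$ converges linearly [Pol63, KNS16]. Applications such as adversarial training call for a similar theory for games.

Abernethy, Lai and Wibisono [ALW19] gave an early result of this kind, using two separate hypotheses besides smoothness. The first is that every critical point of $g$ is a global min-max. The second is that $\mathcal H$ satisfies the PL inequality, which they derive from a "sufficiently bilinear" condition on the Hessian. Their algorithm, Hamiltonian Gradient Descent (HGD), uses the second hypothesis to find a critical point. The first serves only to interpret the result.

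It is the first hypothesis, however, that matches the theory for minimization. Its quantitative form is
$$\operatorname{Gap}(x)\le \mathcal H(x)/\mu\qquad\text{for all }x,\tag{1}$$
which we call the *gap-PL condition*. When $g$ does not depend on $x_2$, it is exactly the PL inequality. This suggests a question:

> *Can a smooth game be solved efficiently if its duality gap is at most a constant times its squared gradient norm?*

**Our Contribution.** We show that the answer is no, once the constant exceeds an absolute threshold. Theorem 3.1 gives games satisfying (1) on which constant accuracy requires $2^{\Omega(d)}$ randomized queries. In these games the duality gap, the Hamiltonian and the squared distance to the solution agree up to constant factors. Derivatives of every order two and higher are bounded independently of $d$.

The difficulty does not come from either player's own nonconvex problem. The bound survives an oracle that solves those problems globally and exactly, even against finitely supported mixed strategies. It therefore covers fictitious play and the double oracle method, together with gradient methods, HGD, Newton's method and any combination of them. To our knowledge, no superpolynomial lower bound under (1) has been published, even for gradient queries alone.

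Section 2 fixes the model and reviews earlier work. Section 3 states the theorem, and Section 4 gives the construction and its key lemmas. Section 5 gives two upper bounds that limit how far the theorem can be improved. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

Norms are Euclidean for vectors and operator norms for multilinear maps. A *constant* depends neither on the dimension nor on the random vectors in our construction. On any space split between the two players, we write
$$q(x)=\tfrac12\|x_1\|^2-\tfrac12\|x_2\|^2 .$$

**Definition 2.1 (Tame).** A $C^\infty$ map is *tame* if, for each $k\ge0$, its $k$-th derivative is bounded everywhere by a constant depending only on $k$.

Products of tame maps are tame. So are sums with a constant number of nonzero terms near each point. So is $F\circ F'$, if $F$ is tame and the derivative of $F'$ is tame.

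**Definition 2.2 (Equivalent to $q$).** A function $F$ is *equivalent to $q$* if $F-q$ is tame and $F=\text{const}+q\circ\Theta$ for a $C^\infty$ diffeomorphism $\Theta$ with $\|D\Theta\|$ and $\|D\Theta^{-1}\|$ bounded by a constant.

Such an $F$ has exactly one critical point $x^*=\Theta^{-1}(0)$. Since $\|\nabla q(x)\|=\|x\|$, the chain rule gives a constant $c>0$ with
$$\|\nabla F(x)\|\ge c\|x-x^*\|.\tag{2}$$

**Notation.** We fix a smooth function $\rho$ of $\|u\|^2$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1$ and $0$ for $\|u\|\ge2$. We write it as $\rho(u)$; it is tame in every dimension. We also fix a smooth $\ell:\mathbb R\to[-3,3]$ with $0\le\ell'\le1$, with $\ell(s)=s$ for $|s|\le2$, and with $\ell'(s)=0$ for $|s|\ge3$.

### 2.2 Oracles for min-max problems

An algorithm may make two kinds of queries.

- A *local query* at $x$ returns $g(x)$ and all derivatives of $g$ at $x$. It costs one.
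- A *best-response query* gives a finitely supported distribution $\nu$ over one player's strategies. It returns the other player's optimal expected payoff against $\nu$ and the set of all global optimizers. It costs $|\operatorname{supp}\nu|$.

In particular, $\operatorname{Gap}(x)$ can be evaluated exactly at cost two. Algorithms are measurable, adaptive and randomized. They may query anywhere and may compute without limit between queries.

### 2.3 Related work

**Convergence under structural conditions.** Linear rates are known under the hypotheses of [ALW19] and, with gradients alone, for smooth objectives with uniformly nonsingular Hessian [SZZ26]. They are also known under the two-sided PL condition, in which each player's suboptimality is bounded by that player's own squared gradient [YKH20]. Mourrat [Mou26] shows that PL conditions do not guarantee convergence of gradient descent-ascent dynamics. Our lower bound applies to all algorithms.

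**Lower bounds for local oracles.** Exponential query bounds for Brouwer fixed points go back to [HPV89]; see [Rub16] for the Euclidean norm. For min-max problems, [DSZ21] proved hardness under joint constraints, and [BC26] proved PPAD-hardness under product constraints.

The closest earlier result is [BCCH26]. It shows that finding a stationary point on $[0,1]^d\times[0,1]^d$ to inverse-polynomial accuracy takes $2^{d^{\Omega(1)}}$ queries, also with higher derivatives. It makes no promise that a min-max exists and does not consider best responses. In [SZZ26] there is a deterministic $2^{\Omega(d)}$ bound for finding a unique stationary point. That result confines queries to a ball and does not concern min-maxes.

**Lower bounds for best-response oracles.** Hazan and Koren [HK16] show that solving an $N\times N$ matrix game with best-response oracles takes $\tilde\Omega(\sqrt N)$ time. There is no derivative information in their model. An oracle that also accepts a linear perturbation of the objective is known to be much stronger [AGH19], and we make no claim about it.

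## 3 Games with a PL duality gap

### 3.1 The lower bound

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for every sufficiently large $d$, there is a distribution over $C^\infty$ games $g$ on $\mathbb R^d\times\mathbb R^d$ with the following properties. Parts 1–3 hold for every game drawn.*

1. *The function $g-q$ is tame.*
2. *The game has exactly one critical point $x^*$. It is a global min-max, and for all $x$,*
$$\|x-x^*\|^2\le C\operatorname{Gap}(x)\le C^2\,\mathcal H(x)\le C^3\|x-x^*\|^2 .$$
3. *We have $g=g(x^*)+q\circ\Theta$ for a $C^\infty$ diffeomorphism with $\|D\Theta\|,\|D\Theta^{-1}\|\le C$.*
4. *If a randomized algorithm makes local and best-response queries of total cost at most $2^{cd}$, then its output $\hat x$ satisfies $\|\hat x-x^*\|>1/2$ with probability at least $1-2^{-cd}$.*

On the event in part 4, part 2 gives $\operatorname{Gap}(\hat x)>1/(4C)$ and $\mathcal H(\hat x)>1/(4C^2)$. By parts 1 and 2, the distance, the gap and the Hamiltonian are all $O(1)$ at the origin. So reducing any of them by a sufficiently large constant factor already has exponential cost.

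### 3.2 Explanation of the conditions

Adding the two inequalities of the two-sided PL condition gives (1). The theorem shows that this addition destroys tractability. Under (1), one player may sit at a poor local optimum, provided that the other player's gradient is large there.

Part 3 separates games from minimization in another way. A smooth function $\frac12\|\Theta(x)\|^2$ with well-conditioned $\Theta$ satisfies the PL inequality, so gradient descent minimizes it quickly. Changing the signs of half of the squares can make its critical point exponentially hard to find. A rotation turns $q$ into $\langle x_1,x_2\rangle$, so our games are also bilinear in suitable coordinates.

Finally, let $\xi=(\nabla_1g,-\nabla_2g)$. Part 2 implies $\langle\xi(x),x-x^*\rangle\ge-C\|\xi(x)\|^2$. The lower bound therefore also applies under the weak Minty condition of [DDJ21] with a large constant parameter.

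## 4 Construction and proof outline

The natural plan is to hide the solution in a random direction that queries cannot detect. This is not enough. The part of the game that the algorithm does see is again a tame perturbation of $q$, so it has a critical point by Brouwer's theorem. The true game must differ there, and an algorithm that finds this point detects the difference.

We therefore first build a game whose critical points are all hard to find (Sections 4.1 and 4.2). We then replace them by a single min-max in a hidden direction (Section 4.3). Last, we add strategies that keep best responses away from this structure without creating critical points (Section 4.4).

### 4.1 A map whose fixed points are hard to find

This step is a smooth variant of the path construction of [HPV89]. The extra property we need is Lemma 4.1(b).

Let $N\ge14$, and let $v_0,\dots,v_{N+1}\in\mathbb R^n$ be unit vectors with
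$$|\langle v_i,v_j\rangle|\le10^{-3}\qquad(i\ne j).\tag{3}$$
Put $p_i=(v_i+v_{i+1}-v_0-v_1)/\sqrt2$ for $0\le i\le N$. Set $p_i=p_0=0$ for $i<0$ and $p_i=p_N$ for $i>N$. Fix the following smooth functions with values in $[0,1]$:

- $b$ vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}b(s-i)=1$.
- For $0\le i\le N$, $\alpha_i$ is a fixed radial bump translated to $p_i$. It equals $1$ within distance $0.6$ and $0$ from distance $0.7$ on.
- For $k=1,2,3$, $S_k$ equals $0$ on $(-\infty,k/4]$ and $1$ on $[(k+1)/4,\infty)$.

The curve $\Gamma(s)=\sum_i b(s-i)p_i$ traces the polygonal path through the $p_i$. For $z\in\mathbb R^n$, define
$$a=\sum_i\alpha_i(z),\qquad \tau=\frac1a\sum_i i\,\alpha_i(z),\qquad s=\tau-4+8S_3(a),\qquad G(z)=S_2(a)\,\Gamma(s),$$
with $G=0$ where $a=0$. Call $z$ *terminal* if $\|z-p_i\|\le0.7$ for some $N/2<i\le N$.

**Lemma 4.1.** *Let $\delta=0.09$.*

*(a) $G$ is tame, and $\|z-G(z)\|\ge\delta$ unless $z$ is terminal.*

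*(b) There are tame functions $\Lambda_k:\mathbb R^n\to[0,1]$ and $W_k:\mathbb R^n\to\mathbb R$, for $k=0,1,2$, that vanish for $\|z\|\ge2.5$ and satisfy $G=\sum_k\Lambda_k\nabla W_k$.*

### 4.2 A game whose critical points are hard to find

By Lemma 4.1(b), the field $z-G(z)$ is everywhere close to one of a constant number of gradient fields. We build a game that switches between them.

Let $Q(u)=\frac12\omega(\|u\|^2)$, where $\omega$ is smooth and nondecreasing, $\omega(r)=r$ for $r\le9$, and $\omega$ is constant for $r\ge16$. Write $\Lambda=(\Lambda_0,\Lambda_1,\Lambda_2)$. Let $\mathcal G$ be a finite $r_0$-net of $[0,1]^3$, and for $\lambda\in\mathcal G$ put
$$\chi_\lambda(z)=\rho\big((\Lambda(z)-\lambda)/r_0\big),\qquad V_\lambda(z)=Q(z)-\sum_k\lambda_kW_k(z).$$
At each $z$, some $\chi_\lambda$ equals $1$. We choose the constant $r_0$ so small that
$$\|z\|\le3\ \text{ and }\ \chi_\lambda(z)>0\quad\Longrightarrow\quad\|\nabla V_\lambda(z)-(z-G(z))\|\le\delta/2.\tag{4}$$

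Let $K\ge1$ be a constant bounding $|V_\lambda|$, $\|\nabla V_\lambda\|$ and $\sup\|G\|\cdot\sup\|\nabla\chi_\lambda\|$. For a constant $\Omega\ge1$, let $J$ be the set of pairs $j=(\lambda,i)\in\mathcal G\times\mathbb Z$ with $|i|\le K\Omega/\delta+1$. Introduce variables $m_j,u_j\in\mathbb R^n$ and define
$$f_0=\tfrac12\|z\|^2+\sum_{j=(\lambda,i)\in J}\Big[\langle u_j,m_j\rangle-\chi_\lambda(z)\rho(u_j)\langle u_j,G(m_j)\rangle+\big(\Omega V_\lambda(z)-\delta i\big)Q(u_j)\Big].$$
We call $z$ and the $m_j$ the *registers*.

The use of many copies of a hard problem with shifted quadratic terms is due to [BC26] and is also used in [BCCH26]. Here Lemma 4.1(b) lets us manage with a constant number of copies.

**Lemma 4.2.** *There are constants $\Omega$ and $\varepsilon_0>0$ such that $\|\nabla f_0\|\ge\varepsilon_0$ wherever no register is terminal.*

The idea is as follows. At an approximate critical point, a copy with $\chi_\lambda=0$ has $u_j\approx0$. A copy with $\chi_\lambda=1$ and the right shift has $\|u_j\|>1$, because $m_j-G(m_j)$ cannot vanish. That copy exerts a force of order $\Omega$ on $z$, which the other copies cannot cancel.

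Give $z$ and the vectors $(m_j+u_j)/\sqrt2$ to the minimizer, and the vectors $(m_j-u_j)/\sqrt2$ to the maximizer. In these orthonormal coordinates, $f_0-q$ is tame.

Set $n=\lfloor(d-1)/(|J|+2)\rfloor$. Add coordinates that enter only through $q$, so that the variable becomes $y=(y_1,y_2)\in\mathbb R^{d-1-n}\times\mathbb R^{d-1}$. For a constant $D$, let
$$f_1(y)=D^2f_0(y/D)=q(y)+\varphi(y),\qquad \gamma(y)=\rho\Big(\frac{2\nabla f_1(y)}{D\varepsilon_0}\Big).$$
From now on, the registers of $y$ are read from $y/D$. The bound on $\nabla^2f_1$ does not depend on $D$. For large $D$ we therefore have
$$\|\nabla\gamma\|\le\tfrac14,\qquad \|\nabla f_1\|\ge2\ \text{ where }\gamma<1,\qquad \gamma=0\ \text{ where no register is terminal}.\tag{5}$$

### 4.3 Removing the spurious critical points

Give the minimizer another variable $w\in\mathbb R^n$. Write $\bar x_1=(y_1,w)$ and $\bar x_2=y_2$, both in $\mathbb R^{d-1}$. Take unit vectors $e_1\in\mathbb R^n$ and $e_2\in\mathbb R^{d-1}$, and put $t=\langle w,e_1\rangle$ and $t'=\langle y_2,e_2\rangle$.

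Let $B_0\ge\sup|\varphi|+3$ be a constant. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $t\le3$ and $0$ for $t\ge4$, with $|\eta'|\le2$. Fix a smooth $h:\mathbb R\to\mathbb R$ such that:

- $h(t)=-t$ on $[-2,2]$, and $h(t)=t^2/2$ for large $|t|$;
- $h'\le-1$ on $(-\infty,6]$, and $h'\le-1-2B_0$ on $[3,5]$;
- $h(t)=h(7)+(t-7)^2/2$ on $[6,8]$, and $h'\ge1$ on $[8,\infty)$.

For a large constant $R\ge10$, define
$$\begin{aligned}
F_0&=q(y)+\tfrac12(\|w\|^2-t^2)+h(t)+\ell(t'),\\
F_1&=F_0+\eta(t)\big(\varphi(y)-\ell(t')\big),\\
F_2&=F_1+\rho(t)\big(1-\gamma(y)\big)\big(t^2/2+t\big),\\
f&=q+\psi,\qquad\text{where }\ \psi=\rho(\bar x/R)\,(F_2-q).
\end{aligned}$$
The function $F_1$ slopes in the direction $e_1$ until the hard game has been replaced by an easy one. The last term of $F_2$ conceals this slope, except near critical points of $f_1$. Indeed,
$$\psi(\bar x)=\rho(\bar x/R)\,\varphi(y)\qquad\text{when }|t|\le1\text{ and }\gamma(y)=0,\tag{6}$$
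and the right side involves neither $e_1$ nor $e_2$. Kornowski and Shamir [KS21] use a hidden descent direction for a related purpose in nonsmooth minimization.

**Lemma 4.3.** *For a large enough constant $R$, the function $f$ is equivalent to $q$. Its critical point is $\bar x_1^*=(0,7e_1)$, $\bar x_2^*=e_2$. There is a constant $c_0>0$ such that a player who unilaterally moves a distance $r$ from this point loses at least $c_0r^2$.*

### 4.4 Hiding the solution from best responses

A best-response query to $f$ could reveal $e_1$. We prevent this by adding a game in which the higher index wins, an idea we take from [HK16].

Let $o_1,\dots,o_N\in\mathbb R^{d-1}$ have norm $4R$ and satisfy
$$|\langle o_i,o_j\rangle|\le8R^2\qquad(i\ne j).\tag{7}$$
Put
$$\beta_j(u)=\rho(u-o_j)-\rho(u+o_j),\qquad \pi_j(u)=\rho(u-o_j)+\rho(u+o_j)=|\beta_j(u)|.$$
Call $\{\pi_j>0\}$ the $j$-th *site*. The sites have disjoint closures and lie outside the ball of radius $3R$. Hence $\psi=0$ when either player is in a site.

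Let $B\ge\sup|\psi|$ be a constant. Fix a constant $M>0$ with $M^2>16R^2+2B$, and put $M_j=M(1+1/j)$. For $i=1,2$, define
$$A_i(\bar x)=\sum_{j=1}^N M_j\,\beta_j(\bar x_{3-i})\Big[1-\rho\big(4(\bar x_i-\bar x_i^*)\big)-\sum_{l>j}\pi_l(\bar x_i)\Big].$$
One can read $A_i$ as an attack on player $i$ from the opponent's site. Player $i$ escapes it at the center of a higher site, or at $\bar x_i^*$. The functions $A_i$ are tame, and $|A_i|\le2M$.

Give each player one last scalar, so that $x_i=(\bar x_i,\sigma_i)\in\mathbb R^d$. Our game is
$$g(x)=f(\bar x)+E(\sigma_1,A_1(\bar x))-E(\sigma_2,A_2(\bar x)),\tag{8}$$
where
$$E(\sigma,A)=\tfrac12\sigma^2+2M\ell\big(\tfrac{\sigma}{2M}\big)A+\tfrac12A^2 .$$
The function $E$ is nonnegative and strictly convex in $A$. It equals $\frac12(\sigma+A)^2$ for $|\sigma|\le4M$. So an attack only moves the optimal value of $\sigma_i$, which is why it creates no critical point.

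**Lemma 4.4.** *The game $g$ is equivalent to $q$, with critical point $x_i^*=(\bar x_i^*,0)$. There is a constant $c_1>0$ such that a unilateral move of length $r$ from $x^*$ loses at least $c_1r^2$.*

**Lemma 4.5.** *Let $0\le k<N$, and let $\nu$ be a finitely supported mixed strategy of player $i$. Suppose that each point of its support has $\|\bar x_i-\bar x_i^*\|>1/2$ and lies in no site of index above $k$. Then every best response to $\nu$ lies in one of the sites $1,\dots,k+1$.*

### 4.5 Proof of Theorem 3.1

Draw the vectors $v_i$, $e_1$, $e_2$ and $o_j$ independently and uniformly from their spheres, and condition on (3) and (7). The value $N=2^{\Theta(d)}$ is fixed in Appendix E. Parts 1 and 3 follow from Lemma 4.4.

For part 2, let $L$ be a constant bounding $\|\nabla^2g\|$. Lemma 4.4 gives
$$\operatorname{Gap}(x)\ge g(x_1,x_2^*)-g(x_1^*,x_2)\ge c_1\|x-x^*\|^2 .$$
For an upper bound, fix any $x_2'$ and write $r=\|x_1-x_1^*\|$ and $r'=\|x_2'-x_2^*\|$. Since $\|\nabla g(x_1^*,x_2')\|\le Lr'$,
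$$g(x_1,x_2')-g(x^*)\le-c_1r'^2+Lrr'+\tfrac L2r^2\le\Big(\frac{L^2}{4c_1}+\frac L2\Big)r^2 .$$
The same argument for the other player gives $\operatorname{Gap}(x)=O(\|x-x^*\|^2)$. By (2) and smoothness, $\mathcal H(x)$ is also within constant factors of $\|x-x^*\|^2$. This proves part 2.

For part 4, we show that with high probability each query advances only a constant number of steps along the path and along the sites. The details are in Appendix E. ∎

## 5 Limits of the lower bound

**Dependence on the dimension.** The exponent in Theorem 3.1 has the right order for games satisfying parts 1 and 2.

**Proposition 5.1.** *Suppose that $\nabla g$ is $L$-Lipschitz, $\nabla g(x^*)=0$, and $\|\nabla g(x)\|\ge\mu\|x-x^*\|$ for all $x$. Then $(1+4L/\mu)^{2d}$ further gradient queries suffice to halve the gradient norm of a queried point.*

**Dependence on the condition number.** The condition number in the theorem cannot be taken arbitrarily close to one.

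**Proposition 5.2.** *Suppose that $\nabla g$ is $L$-Lipschitz and that (1) holds with $L/\mu\le1.001$. Let the player with the larger gradient take one gradient step of size $1/L$ in its own favor. Then $\|\nabla g\|$ is multiplied by at most $0.96$.*

Both are proved in Appendix F. Under (1), the complexity thus passes from dimension-free to exponential between two absolute values of $L/\mu$. Our constants are large, and we do not locate the transition.

## A Proof of Lemma 4.1

For indices in $\{0,\dots,N\}$, condition (3) gives
$$\|p_i-p_{i+1}\|\le1.001,\qquad 1.41\le\|p_i-p_j\|\le1.42\quad(|i-j|\ge2).$$
So near any point at most two bumps are nonzero, and they are consecutive, say $\alpha_i$ and $\alpha_{i+1}$. There $\tau=i+\alpha_{i+1}/a$, whose derivatives of positive order are bounded where $a\ge1/4$. The curve $\Gamma$ is tame, and hence so is $G$. Note also that $a>0$ implies $\|z\|\le2.12$.

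**Part (a).** Let $u=\sum_j\theta_jp_j$ be a convex combination of at most three points with $0\le j\le N$ and $|j-i|\ge2$. Then
$$\|u-p_i\|^2=\sum_j\theta_j\|p_j-p_i\|^2-\sum_{j<j'}\theta_j\theta_{j'}\|p_j-p_{j'}\|^2\ge1.41^2-\frac{1.42^2}3>1.\tag{9}$$

Suppose that $z$ is not terminal and $\|z-G(z)\|<\delta$. If $a\le1/2$, then $G(z)=p_0$. This gives $\alpha_0(z)=1$, a contradiction. So $a>1/2$.

Choose $i$ with $\alpha_i(z)>0$. Then $i\le N/2$, $|\tau-i|<1$, and $\|G(z)-p_i\|<0.79$.

If $a\ge1$, then $G(z)=\Gamma(\tau+4)$. This is a convex combination of at most two points with indices in $[i+3,i+5]$, contradicting (9).

If $1/2<a<1$, then $z$ is farther than $0.6$ from every $p_j$. It is therefore farther than $\delta$ from the polygonal path, so $G(z)$ is not on the path. This forces $S_2(a)<1$ and $\Gamma(s)\ne0$. Hence $a<3/4$ and $0<s=\tau-4<i-3$. Now $G(z)$ is a convex combination of $p_0$, $p_{\lfloor s\rfloor}$ and $p_{\lceil s\rceil}$, again contradicting (9).

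**Part (b).** Let $\tilde b$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-3/2,3/2)$. Define
$$\Lambda_k=S_2(a)\sum_{j\equiv k\ (3)}b(s-j),\qquad W_k=S_1(a)\sum_{j\equiv k\ (3)}\tilde b(s-j)\langle p_j,z\rangle,$$
with value $0$ where $a=0$. These are tame for the same reason as $G$.

If $\Lambda_k(z)\ne0$, then $a>1/2$ and $|s-j|<1$ for exactly one $j\equiv k$. Near $z$ we then have $W_k=\langle p_j,\cdot\rangle$. Thus $\Lambda_k\nabla W_k=S_2(a)\sum_{j\equiv k}b(s-j)p_j$ everywhere. Summing over $k$ gives $G$. ∎

## B Proof of Lemma 4.2

We have $|J|\le K'\Omega$ for a constant $K'$ independent of $\Omega$. Put $\varepsilon_0=\min\{\delta/2,\Omega^{-1/2}\}$. Suppose that no register is terminal and that $\|\nabla f_0\|<\varepsilon_0$.

If $\|z\|\ge3$, then near $z$ each $\chi_\lambda$ is constant and $V_\lambda=Q$. So
$$\nabla_zf_0=\Big(1+\Omega\,\omega'(\|z\|^2)\sum_jQ(u_j)\Big)z$$
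has norm at least $3$, a contradiction.

Now assume $\|z\|<3$, and let $\zeta$ be the unit vector in the direction $z-G(z)$. Then $\langle\nabla_zf_0,\zeta\rangle=\langle z,\zeta\rangle+\sum_jI_j$, where
$$I_j=\Omega Q(u_j)\langle\nabla V_\lambda,\zeta\rangle-\langle\nabla\chi_\lambda,\zeta\rangle\,\rho(u_j)\langle u_j,G(m_j)\rangle .$$

*Copies with $\chi_\lambda(z)=0$.* Since $\chi_\lambda\ge0$, we also have $\nabla\chi_\lambda(z)=0$. Moreover $\nabla_{m_j}f_0=u_j$. The sum of $\|u_j\|^2$ over these copies is therefore less than $1/\Omega$. Together they contribute at least $-K/2$.

*Copies with $\chi_\lambda(z)>0$.* By (4) and Lemma 4.1(a), $\langle\nabla V_\lambda,\zeta\rangle\ge\delta/2$. Hence
$$I_j\ge\tfrac12\Omega\delta\,Q(u_j)-K\rho(u_j)\|u_j\|.\tag{10}$$
This is nonnegative when $\|u_j\|\ge2$. Otherwise it is at least
$$\tfrac14\Omega\delta\|u_j\|^2-K\|u_j\|\ge-\frac{K^2}{\Omega\delta}.$$
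Any set of these copies thus contributes at least $-K'K^2/\delta$.

*One copy with a large contribution.* Choose $\lambda$ with $\chi_\lambda(z)=1$, and then $j=(\lambda,i)\in J$ with $|\Omega V_\lambda(z)-\delta i|\le\delta/2$. If $\|u_j\|\le1$, then
$$\nabla_{u_j}f_0=m_j-G(m_j)+(\Omega V_\lambda(z)-\delta i)\,u_j .$$
Since $m_j$ is not terminal, this has norm at least $\delta/2\ge\varepsilon_0$, which is impossible. So $\|u_j\|>1$, and (10) gives $I_j\ge\Omega\delta/4-2K$.

Adding the estimates,
$$\langle\nabla_zf_0,\zeta\rangle\ge\Omega\delta/4-2K-K'K^2/\delta-K/2-3 .$$
For a large constant $\Omega$ this exceeds $1$, a contradiction. ∎

## C Proof of Lemma 4.3

We need two changes of variables. The first is an instance of Moser's deformation argument [Mos65].

**Lemma C.1.** *Let $F$ be equivalent to $q$, and let $\Delta$ be tame. Suppose that $\|\nabla(F+s\Delta)\|\ge1$ on the support of $\Delta$ for every $s\in[0,1]$. Then $F+\Delta$ is equivalent to $q$.*

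*Proof.* Write $F^s=F+s\Delta$. Define $X_s=-\Delta\,\nabla F^s/\|\nabla F^s\|^2$ on the support of $\Delta$, and $X_s=0$ elsewhere. This field is smooth, and $X_s$ and $DX_s$ are bounded by constants. By Grönwall's inequality, its flow $\Psi_s$ consists of diffeomorphisms with $\|D\Psi_s\|$ and $\|D\Psi_s^{-1}\|$ bounded by a constant. Along the flow,
$$\tfrac{d}{ds}F^s(\Psi_s)=\Delta+\langle\nabla F^s,X_s\rangle=0 .$$
Hence $F+\Delta=F\circ\Psi_1^{-1}$. ∎

**Lemma C.2.** *Let $U(s,y)$ be a function of a scalar $s$ and a parameter $y$, with $U-s^2/2$ tame. Let $s_0(y)$ be tame and let $U_0$ be a constant. Suppose that $U=U_0+(s-s_0)^2/2$ when $|s-s_0|\le1$, and that $\operatorname{sgn}(s-s_0)\,\partial_sU\ge1$ otherwise. Then $U=U_0+\theta^2/2$ for a smooth $\theta$ with $\|\nabla\theta\|=O(1)$ and with $\partial_s\theta$ at least a positive constant.*

*Proof.* Let $\theta=\operatorname{sgn}(s-s_0)\sqrt{2(U-U_0)}$. On the strip $|s-s_0|\le1$, this is $s-s_0$. Outside the strip we have $|\theta|\ge1$ and $\theta^2=s^2+O(1)$, and also $|\partial_sU|\ge1$ and $\partial_sU=s+O(1)$. So $\theta$ and $\partial_sU$ have the same sign, and both have magnitude comparable to $1+|s|$. The claims follow from $\nabla\theta=\nabla U/\theta$. ∎

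**Equivalence to $q$.** Choose orthonormal coordinates for each player that include $t$ and $t'$. Then $F_0$ is $q$ with $t^2/2$ replaced by $h(t)$, and with $t'^2/2$ replaced by $t'^2/2-\ell(t')$. Lemma C.2 applies to these two functions with $s_0=7$ and $s_0=1$. So $F_0$ is equivalent to $q$, with critical point $\bar x^*$.

We now apply Lemma C.1 three times.

- The difference $F_1-F_0$ is supported in $\{t\le4\}$. There the interpolating function has $t$-derivative $h'+s\eta'(\varphi-\ell(t'))\le-1$.
- On the support of $F_2-F_1$ we have $|t|\le2$ and, by (5), $\|\nabla f_1\|\ge2$. The interpolating function has $y$-gradient $\nabla f_1-s\rho(t)(t^2/2+t)\nabla\gamma$. Its norm is at least $2-4\cdot\frac14=1$.
- The difference $f-F_2$ is supported in $\{\|\bar x\|\ge R\}$. There the interpolating function has gradient norm at least $R-O(1)$, with the $O(1)$ term independent of $R$. This is at least $1$ for large $R$.

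Since $f=F_0$ near $\bar x^*$, this point is the critical point of $f$.

**Unilateral moves.** The function $F_0$ is separable in the chosen coordinates. In it, a unilateral move of length $r$ from $\bar x^*$ loses at least $\frac12\min\{r^2,1\}$.

The same holds for $F_2$. Indeed, $F_2=F_0$ when $t\ge4$, which covers all moves of the maximizer. If the minimizer moves to a point with $t\le4$, it loses at least $h(4)-h(7)\ge1+2B_0$ in $F_0$. As $F_2\ge F_0-B_0-\frac12$, it loses at least $1$ in $F_2$.

Finally, $|f-q|\le|F_2-q|$, and the right side is bounded independently of $R$. So a move of length $r$ loses at least $r^2/4-O(1)$ in $f$, uniformly in $R$. For large $R$ this is at least $1$ wherever $f\ne F_2$. The loss in $f$ is therefore at least both $\frac12\min\{r^2,1\}$ and $r^2/4-O(1)$. These bounds give $c_0r^2$. ∎

## D Proofs for Section 4.4

### D.1 Proof of Lemma 4.4

By (8), $g-q$ is tame. We apply Lemma C.2 to $E(\sigma_i,A_i(\bar x))$, with $s_0=-A_i(\bar x)$. For $|\sigma_i|\le4M$, this function is $\frac12(\sigma_i+A_i)^2$. For $|\sigma_i|>4M$, its $\sigma_i$-derivative has the sign of $\sigma_i$ and magnitude at least $2M$. So the lemma applies and writes the function as $\theta_i^2/2$.

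Let $\Theta_f$ be the diffeomorphism from Lemma 4.3. The map
$$\Theta(\bar x,\sigma_1,\sigma_2)=\big(\Theta_f(\bar x),\ \theta_1(\sigma_1,\bar x),\ \theta_2(\sigma_2,\bar x)\big)$$
is a bijection. Its derivative is bounded and block triangular, and the diagonal blocks have bounded inverses. Since $g=\text{const}+q\circ\Theta$, the game is equivalent to $q$.

If $\bar x_i=\bar x_i^*$, then every bracket in $A_i$ vanishes. Also $A_{3-i}=0$, because $\bar x_i^*$ is in no site. So along unilateral moves from $x^*$,
$$g=f+\tfrac12\sigma_1^2-\tfrac12\sigma_2^2 .$$
Lemma 4.3 now gives the claim with $c_1=\min\{c_0,1/2\}$. In particular $x^*$ is a min-max, so it is the critical point. ∎

### D.2 Proof of Lemma 4.5

We treat a mixed strategy of the maximizer. The other case follows by exchanging the players and negating $g$.

Fix $x_2\in\operatorname{supp}\nu$. Up to a term that depends only on $x_2$, the minimizer's cost is
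$$\tilde g(x_1)=\tfrac12\|\bar x_1\|^2+\psi(\bar x)+E(\sigma_1,A_1)-\big(E(\sigma_2,A_2)-\tfrac12\sigma_2^2\big).$$
If $\bar x_1$ lies in a site $j\ge k+1$, the hypothesis on $x_2$ gives
$$\psi=0,\qquad A_2=M_j\beta_j(\bar x_1),\qquad A_1=\big(1-\pi_j(\bar x_1)\big)\sum_{l\le k}M_l\beta_l(\bar x_2).\tag{11}$$

We show that each strategy outside the sites $1,\dots,k+1$ is strictly worse than a mixture of two other strategies. The mixture will not depend on $x_2$, so averaging over $\nu$ proves the lemma.

*Strategies in no site.* Here $A_2=0$, so $\tilde g(x_1)\ge-B$. By (11), the two strategies $(\pm o_{k+1},0)$ have $A_1=0$ and $A_2=\pm M_{k+1}$. Their average cost is $8R^2-M_{k+1}^2/2<-B$.

*Strategies in a site $j>k+1$.* Let $O$ be an orthogonal map with $Oo_j=o_{k+1}$, and put $x_1^\pm=(\pm O\bar x_1,\sigma_1)$. By (11), these strategies have the same $\|\bar x_1\|$, $\psi$ and $A_1$ as $x_1$. They have $A_2=\pm M_{k+1}\beta_j(\bar x_1)$, where $\beta_j(\bar x_1)\ne0$.

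Give them the weights $\frac12(1\pm M_j/M_{k+1})$, which are positive because $M_j<M_{k+1}$. The weighted mean of $A_2$ is $M_j\beta_j(\bar x_1)$, its value at $x_1$. Since $\tilde g$ is strictly concave in $A_2$, the mixture costs strictly less than $x_1$. ∎

## E Proof of Theorem 3.1, part 4

We use the standard method of revealing random directions one at a time, as in [CDHS20]. It relies on the spherical cap bound [Bal97]: if $v$ is uniform on the unit sphere in dimension at least $n$, and $u$ is a fixed unit vector, then
$$\Pr\big[|\langle u,v\rangle|\ge\theta\big]\le2e^{-n\theta^2/2}.\tag{12}$$

Let $T=\lfloor2^{cd}\rfloor$ and $N=14(T+1)$. Fix the algorithm's random seed, and treat its output as one additional local query. For now, draw all hidden vectors without conditioning. Since $n=\Omega(d)$, the bound (12) shows that (3) and (7) hold with probability at least $1/2$ when $c$ is small and $d$ is large.

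**Reference games.** Define $g^{[k]}$ by making three changes to (8).

1. Build $G$, $\Lambda$ and $W_0,W_1,W_2$ from the bumps $\alpha_0,\dots,\alpha_k$ only. Call the resulting perturbation $\varphi^{[k]}$.
2. Replace $\psi$ by $\rho(\bar x/R)\,\varphi^{[k]}(y)$.
3. In $A_1$ and $A_2$, keep only the sites $1,\dots,k+1$, and delete the terms that involve $\bar x_i^*$.

These formulas make sense for every draw of the hidden vectors. In them $s\le k+4$, so only $p_0,\dots,p_{k+5}$ occur. Hence $g^{[k]}$ depends only on $v_0,\dots,v_{k+6}$ and $o_1,\dots,o_{k+1}$.

**A simulated run.** Answer the $r$-th query using $g^{[7r]}$. For a best-response query, optimize only over strategies in the sites $1,\dots,7r+1$. Stop the run if its cost would exceed $T+1$. In this run, the $r$-th query is a function of $v_0,\dots,v_{7r-1}$ and $o_1,\dots,o_{7r-6}$.

Call the $r$-th query *lucky* if one of the following holds.

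- (a) It is local, and some register is within $0.7$ of $p_i$ for an index $7r<i\le N$.
- (b) It is local, with $\|\bar x\|\le2R$ and $|\langle w,e_1\rangle|\ge1$.
- (c) It contains a strategy $x_i$, as part of the query point or of the support of $\nu$, such that $\bar x_i$ is within $1/2$ of $\bar x_i^*$, or within $2$ of $\pm o_j$ for some $j>7r$.

**Lucky queries are rare.** For (a), fix a register $z$ and an index $i$, and condition on every hidden vector except $v_{i+1}$. This fixes $u=z-(v_i-v_0-v_1)/\sqrt2$. The inequality $\|u-v_{i+1}/\sqrt2\|\le0.7$ forces $u\ne0$ and
$$\sqrt2\,\langle u,v_{i+1}\rangle\ge\|u\|^2+0.01\ge0.2\|u\| .$$
So the cosine between $u$ and $v_{i+1}$ is at least $0.14$.

In (b), the cosine between $w$ and $e_1$ is at least $1/(2R)$ in absolute value. In (c), a vector determined by the query has cosine at least $\sqrt3/2$ in absolute value with $e_1$, $e_2$ or $o_j$. In each case the hidden vector is independent of the query.

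The run contains at most $T+1$ points, and each gives $O(N)$ such events. By (12), some query is lucky with probability at most
$$O(T^2)\,e^{-n/(8R^2)}.$$
For a small constant $c$ and large $d$, this is at most $\frac12\,2^{-cd}$. After conditioning on (3) and (7), it is at most $2^{-cd}$.

**The simulation is otherwise exact.** Assume (3) and (7), and assume that no query is lucky. We check that the $r$-th simulated answer is the true one. Note that $7r\le N/2$.

Consider a local query. If $\|\bar x\|>2R$, then $\psi$ and its replacement both vanish near the query. Otherwise, since (a) and (b) fail, three things hold on a neighborhood of the query: $|t|<1$, no register is terminal, and $\varphi=\varphi^{[7r]}$. By (5) and (6), $\psi$ equals its replacement there. Since (c) fails, the terms deleted from $A_1$ and $A_2$ also vanish nearby. So $g=g^{[7r]}$ near the query, and all derivatives agree.

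Consider a best-response query. Since (c) fails, Lemma 4.5 places all best responses in the sites $1,\dots,7r+1$. For responses in those sites, $g$ and $g^{[7r]}$ agree against every point of $\operatorname{supp}\nu$. So the optimal value and the set of optimizers are the simulated ones.

By induction, the true run equals the simulated run. Its last query is the output $\hat x$, for which (c) fails. Hence $\|\hat x-x^*\|>1/2$. Averaging over the algorithm's seed completes the proof. ∎

## F Proofs for Section 5

### F.1 Proof of Proposition 5.1

Let $\varepsilon=\|\nabla g(x)\|$. The point $x^*$ lies in the ball of radius $\varepsilon/\mu$ around $x$. By the usual volume argument, this ball has an $\varepsilon/(2L)$-net with at most $(1+4L/\mu)^{2d}$ points. The net point nearest to $x^*$ has gradient norm at most $\varepsilon/2$. ∎

### F.2 Proof of Proposition 5.2

Scale $g$ so that $L=1$. Write $\nabla g(x)=(a,b)$ and $\varepsilon=\|\nabla g(x)\|$. By symmetry, assume $\|a\|\ge\|b\|$. Let $(a',b')$ be the gradient at $x'=(x_1-a,x_2)$.

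Two consecutive descent steps from $x$ lower $g$ by at least $\frac12(\|a\|^2+\|a'\|^2)$. One ascent step from $x$ raises it by at least $\frac12\|b\|^2$. Hence
$$\operatorname{Gap}(x)\ge\mathcal H(x)+\tfrac12\|a'\|^2,$$
and (1) gives $\|a'\|^2\le10^{-3}\varepsilon^2$.

Smoothness gives $\|a'-a\|^2+\|b'-b\|^2\le\|a\|^2$. Therefore
$$\|a'\|^2+\|b'-b\|^2\le2\langle a,a'\rangle\le2\cdot10^{-3/2}\varepsilon^2 .$$
Since $\|b\|\le\varepsilon/\sqrt2$, the triangle inequality yields
$$\|\nabla g(x')\|\le\big(2^{-1/2}+\sqrt2\cdot10^{-3/4}\big)\varepsilon\le0.96\,\varepsilon .\qquad∎$$
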